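\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wT}{\widetilde{T}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}
\newtheorem*{mainthm}{Main Theorem}
\numberwithin{equation}{section}

\begin{document}

\title{The critical accuracy of prior support information for weighted $\ell_2/\ell_1$ minimization with an arbitrary sensing matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that block sparse signals in $\R^N$ are recovered by weighted $\ell_2/\ell_1$ minimization with several prior support estimates. We ask how many fewer than $N$ measurements suffice when both the sensing matrix and the weights are chosen optimally. Let the $j$th estimate consist of $M_j$ blocks of bounded length $d_j$ and have accuracy $\alpha_j$. We prove that, apart from a sublinear error term, the saving is of order $\sum_j(\kappa_{d_j}-\alpha_j)_+^2M_j$. The critical accuracy $\kappa_d$ is explicit and is always below $50\%$: for example, $\kappa_1\approx0.239$ and $\kappa_2\approx0.306$. No sensing matrix improves on the threshold or the exponent attained by Gaussian matrices, even if the weighted Euclidean norms are replaced by arbitrary block seminorms. As a consequence, the largest neighborliness of a centrally symmetric $n$-polytope with $2(n+m)$ vertices is $(\kappa_1+o(1))n$ when $m\to\infty$ and $m=o(n)$, so that the constant in Schneider's 1975 lower bound is optimal.
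\end{abstract}

\section{Introduction}

In compressed sensing one reconstructs a signal $x\in\R^N$ from $y=Ax$, where $A\in\R^{n\times N}$. We consider signals made of $M$ blocks $x[1],\ldots,x[M]$. The block support of $x$ is the set of $i\in[M]$ with $x[i]\neq0$. The usual convex decoder for such signals minimizes $\sum_i\|x[i]\|_2$ \cite{EM,SPH}.

Chen and Ge \cite{CG} studied the case in which several disjoint estimates of the block support are available. For noiseless data their decoder is
\begin{equation}\label{prog}
\min_{x\in\R^N}\ \sum_{i=1}^M\nu_i(x[i])\quad\text{subject to}\quad Ax=y,
\end{equation}
with $\nu_i=\mathrm w_i\|\cdot\|_2$ and weights $\mathrm w_i\geq0$ that are constant on each estimate. The accuracy of an estimate is the fraction of its blocks that lie in the true support. They obtained a block restricted isometry condition for \eqref{prog} which improves on the unweighted one when all accuracies exceed $50\%$. The same threshold appears for ordinary sparsity in \cite{FMSY,NSW}.

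This threshold is a feature of a sufficient condition. We ask what the accuracies and block lengths allow the program \eqref{prog} itself to achieve, with the best possible matrix.

\begin{defi}
Let $\wT_1,\ldots,\wT_L$ be a partition of $[M]$; the blocks outside all estimates count as one more part. Let $\wT_j$ consist of $M_j$ blocks of length $d_j\leq D$, and let $k_j=\alpha_jM_j$ be an integer in $[1,M_j]$. A set $T\subseteq[M]$ is \emph{admissible} if $|T\cap\wT_j|\leq k_j$ for all $j$. The program \eqref{prog} is \emph{exact} if every signal with admissible block support is the unique solution for its own measurements. We write $n_*$ for the least $n$ such that some $A\in\R^{n\times N}$ and some weights make \eqref{prog} exact.
\end{defi}

For Gaussian matrices much is known. Dwork, McSherry and Talwar \cite{DMT} found the limiting sparsity fraction $0.239$ for $\ell_1$ decoding. Stojnic \cite{St} gave recovery thresholds for every block length, and the choice of weights is treated in \cite{Fl,DHA}. These results do not restrict other matrices.

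Lower bounds for arbitrary matrices are coarser. With one part and $k$ active blocks of length $d$, Ayaz, Dirksen and Rauhut \cite{ADR} showed that $n_*$ is at least of order $kd+k\log(M/k)$; see \cite{LN} for $d=1$. McMullen and Shephard \cite{MS} proved that $k\leq(n+1)/3$ when $d=1$ and $N\geq n+2$. Neither bound determines for which sparsities a positive fraction of the measurements can be saved.

Let $\chi_d$ be the length of a standard Gaussian vector in $\R^d$, and put
\begin{equation}\label{kappa}
t_d=\text{the median of }\chi_{d+1},\qquad \kappa_d=\PP(\chi_d>t_d),\qquad
\Delta=\sum_{j=1}^L(\kappa_{d_j}-\alpha_j)_+^2M_j .
\end{equation}

\begin{mainthm}
There is a constant $C$, depending only on $D$, such that
\[
4\Delta-5\sqrt N\ \leq\ N-n_*\ \leq\ C\big(\Delta+LM^{10/11}\big).
\]
If $\alpha_j>\kappa_{d_j}$ for all $j$, then $N-n_*$ is bounded in terms of $L$, $D$ and the gaps $\alpha_j-\kappa_{d_j}$ alone. Both upper bounds remain true when the $\nu_i$ are arbitrary seminorms.
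\end{mainthm}

The left inequality is a Gaussian width computation of the kind used in \cite{St}. The new results are the upper bounds. To prove them we must find, in an arbitrary null space, a vector with much of its mass on few blocks. In the position of Barthe and Forster \cite{Ba,Fo,BCCT}, a Gaussian null vector already detects $\kappa_d$. For the quadratic law we add a cubic polynomial in Gaussian vectors, which makes the tails of the blocks heavier.

Two positivity properties make this work without any incoherence assumption: the cross terms in the gain are squares, and the higher order corrections have the favorable sign. The first property is in the spirit of the Welch bounds \cite{We}. The idea of improving a random solution by a decoupled gradient step is known in constraint satisfaction \cite{BMO}.

Section \ref{s2} contains the lemmas, and Section \ref{s3} proves the upper bounds. Gaussian matrices are treated in Section \ref{s4} and polytopes in Section \ref{s5}. Section \ref{s6} concludes.

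\section{Preliminaries}\label{s2}

The letters $c,C$ denote positive constants that depend only on $D$. We write $G$ for a standard Gaussian vector in $\R^d$, where $d\leq D$. For a random matrix, $\|\cdot\|_{L^p}$ is the $L^p$ norm of its Frobenius norm. We use the Gaussian Poincar\'e inequality $\Var F\leq\E\|\nabla F\|^2$. We also use hypercontractivity: $\|Q\|_{L^4}\leq9\|Q\|_{L^2}$ if the entries of $Q$ are polynomials of degree at most four in Gaussian variables \cite{Ja}.

For an integrable random variable $\xi\geq0$ and $0<\alpha\leq1$, let
\begin{equation}\label{J}
J_\alpha(\xi)=\max_{0\leq\theta\leq1,\ \E\theta=\alpha}\E(2\theta-1)\xi
=\min_{t\in\R}\E\big[2(\xi-t)_++2\alpha t-\xi\big].
\end{equation}
This is the mass of the top $\alpha$-fraction of $\xi$ minus the remaining mass. The equality is the standard formula for a tail mean \cite{RU}. The minimizers are the $t$ with $\PP(\xi>t)\leq\alpha\leq\PP(\xi\geq t)$. Clearly $J_\alpha(\xi)$ is concave in $\alpha$, and $|J_\alpha(\xi)-J_\alpha(\xi')|\leq\E|\xi-\xi'|$. Comparing densities gives $\E[\chi_d1_{\{\chi_d>t\}}]=\E\chi_d\cdot\PP(\chi_{d+1}>t)$, so
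\begin{equation}\label{zero}
J_{\kappa_d}(\chi_d)=0,\quad\text{with minimizer }t=t_d .
\end{equation}

From now on the $\nu_i$ are arbitrary seminorms. As in \cite{SPH}, the program \eqref{prog} is exact if and only if
\begin{equation}\label{nsp}
\sum_{i\in T}\nu_i(h[i])<\sum_{i\notin T}\nu_i(h[i])
\quad\text{for all admissible }T\text{ and all }h\in\ker A\setminus\{0\}.
\end{equation}
Indeed, sufficiency is the triangle inequality. For necessity, the part of $h$ on $T$ and the part of $-h$ outside $T$ have the same measurements. We need an averaged form of \eqref{nsp}.

\begin{lem}\label{select}
Suppose that \eqref{prog} is exact. Let $h\in\ker A$ and $\theta_i\in[0,1]$ be random, with $h$ square integrable. Suppose that $X_j=\sum_{i\in\wT_j}\theta_i$ satisfies $\E X_j\leq k_j$ for all $j$. Then
\[
\E\sum_{i=1}^M(2\theta_i-1)\nu_i(h[i])\leq2\sum_{j=1}^L\frac{\sqrt{\Var X_j}}{k_j}\sum_{i\in\wT_j}\|\nu_i(h[i])\|_{L^2}.
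\]
\end{lem}
\begin{proof}
Put $\theta_i'=\theta_i\min\{1,k_j/X_j\}$ for $i\in\wT_j$. Since the $k_j$ are integers, $\theta'$ is a convex combination of indicators of admissible sets. Hence $\sum_i(2\theta'_i-1)\nu_i(h[i])\leq0$. Now use $\theta_i-\theta_i'\leq|X_j-\E X_j|/k_j$ and the Cauchy--Schwarz inequality.
\end{proof}

The next lemma is the theorem that a simple Brascamp--Lieb datum is equivalent to a geometric one.

\begin{lem}[\cite{BCCT}]\label{bcct}
Let $\pi_i:W\to W_i$ be finitely many surjective linear maps between finite dimensional real spaces, and let $p_i>0$. Suppose that $\dim W=\sum_ip_i\dim W_i$, and that $\dim W'<\sum_ip_i\dim\pi_i(W')$ for every subspace $0\neq W'\subsetneq W$. Then there are inner products for which $\pi_i\pi_i^*=I$ and $\sum_ip_i\pi_i^*\pi_i=I$.
\end{lem}

\begin{lem}\label{position}
Let $0\neq V\subseteq\R^N$ be a subspace and let $q_1,\ldots,q_L>0$. There are a subspace $0\neq W\subseteq V$, an inner product on $W$, and orthogonal projections $P_i$ of $W$ with kernels $\{h\in W:h[i]=0\}$, such that
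\[
\sum_{i=1}^Mp_iP_i=I,\qquad\text{where}\quad p_i\geq\frac{q_j\dim V}{\sum_lq_ld_lM_l}\quad(i\in\wT_j).
\]
\end{lem}
\begin{proof}
Let $\pi_ih=h[i]$. Among the nonzero subspaces of $V$, maximize the ratio
\[
\lambda=\frac{\dim W}{\sum_jq_j\sum_{i\in\wT_j}\dim\pi_i(W)},
\]
which takes finitely many values. Choose a maximizer $W$ of least dimension. Then Lemma \ref{bcct} applies with $p_i=\lambda q_j$, and we take $P_i=\pi_i^*\pi_i$. Comparison with $V$ gives the bound on $\lambda$.
\end{proof}

Call a seminorm $\nu$ on $\R^d$ \emph{normalized} if $\E\nu(G)=1$. It dominates the absolute value of a linear functional whose norm is the Lipschitz constant of $\nu$. This constant is therefore at most $\sqrt{\pi/2}$, and the Poincar\'e inequality gives $\|\nu(G)\|_{L^2}\leq2$. Define
\[
f_{\nu,t}=2(\nu-t)_++2\kappa_dt-\nu,\qquad
\Lambda(\nu,t)=\nabla_z^4\,\E f_{\nu,t}(z+G)\big|_{z=0}.
\]
Differentiating the Gaussian density shows that the symmetric tensor $\Lambda(\nu,t)$ is bounded by $C$, continuous in $(\nu,t)$, and $C$-Lipschitz in $t$. Here seminorms are compared uniformly on the unit sphere. Let $\mathcal K$ be the cone of finite sums of fourth tensor powers $\phi^{\otimes4}$.

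\begin{lem}\label{round}
Every normalized seminorm satisfies $J_{\kappa_d}(\nu(G))\geq0$. Moreover, there are $c_0,\tau>0$, depending only on $D$, such that the following holds whenever $J_{\kappa_d}(\nu(G))<c_0$. The seminorm $\nu$ is a norm, and if $t_\nu$ is defined by $\PP(\nu(G)>t_\nu)=\kappa_d$, then for $|t-t_\nu|\leq\tau$:
\begin{itemize}
\item[(i)] the density of $\nu(G)$ at $t$ is at least $c_0$;
\item[(ii)] $\Lambda(\nu,t)-c_0\big(\E G^{\otimes4}+e_1^{\otimes4}\big)\in\mathcal K$.
\end{itemize}
\end{lem}
\begin{proof}
Take $\theta=1_{\{\|G\|_2>t_d\}}$ in \eqref{J}. The length and direction of $G$ are independent, so \eqref{zero} gives $\E(2\theta-1)\nu(G)=0$. This proves the first claim.

If $J_{\kappa_d}(\nu(G))=0$, this $\theta$ is a maximizer. Then for some $t$ we have $\nu\geq t$ outside the ball of radius $t_d$ and $\nu\leq t$ inside it. Hence $\nu$ equals $\nu_0=\|\cdot\|_2/\E\chi_d$. The normalized seminorms form a compact set, so a small value of $J_{\kappa_d}(\nu(G))$ forces $\nu$ to be close to $\nu_0$.

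Polar coordinates show that $t_\nu$ and the density of $\nu(G)$ vary continuously near $\nu_0$ and $t_0=t_d/\E\chi_d$. This gives (i). For (ii) it suffices to show that $\Lambda(\nu_0,t_0)$ is an interior point of $\mathcal K$.

The tensor $\E G^{\otimes4}$ is interior to $\mathcal K$, because every nonzero nonnegative quartic form has positive Gaussian mean. By rotation invariance, $\Lambda(\nu_0,t_0)=a\,\E G^{\otimes4}$ for some $a\in\R$. Let $\psi(r)=\E f_{\nu_0,t_0}(rG)$. Then
\[
\psi'(r)=\E\big[\nu_0(G)\big(2\cdot1_{\{r\nu_0(G)>t_0\}}-1\big)\big],
\]
so $\psi'(1)=0$ and $\psi''(1)>0$. Differentiating $v\mapsto\psi(\sqrt v)$ twice at $v=1$ and using the heat equation, we get $a\,d(d+2)=\psi''(1)-\psi'(1)>0$.
\end{proof}

We call $\nu$ \emph{round} if $J_{\kappa_d}(\nu(G))<c_0$, and we then write $\Lambda_\nu=\Lambda(\nu,t_\nu)$. The second derivative of $t\mapsto\E f_{\nu,t}(G)$ is twice the density of $\nu(G)$. Also, $\E\langle G,QG\rangle^2\geq2\|Q\|_F^2$ for symmetric $Q$. Thus for round $\nu$, $|t-t_\nu|\leq\tau$ and symmetric $Q$,
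\begin{equation}\label{convex}
\E f_{\nu,t}(G)\geq c_0(t-t_\nu)^2,\qquad \Lambda(\nu,t)[Q,Q]\geq2c_0\|Q\|_F^2 .
\end{equation}

We now describe the test vector. Let $W$ be a Euclidean space with orthonormal basis $(e_a)$, and let $g,u,v,g'$ be independent standard Gaussian vectors in $W$. Given operators $U_{ab}$ on $W$, put
\[
U=\sum_{a,b}u_av_bU_{ab},\qquad S=\E UU^*=\sum_{a,b}U_{ab}U_{ab}^*.
\]
Assume that $S\preceq I$, and define
\begin{equation}\label{h}
h=\sqrt{1-3s^2}\,g+s\big(u+v+Ug+(I-S)^{1/2}g'\big).
\end{equation}
For a symmetric $4$-tensor $\Lambda$ on $W$, let $\Lambda_{ab}$ be the symmetric operator $\Lambda[e_a,e_b,\cdot,\cdot]$. The pairing $\langle\Lambda,U\rangle=\sum_{a,b}\tr(\Lambda_{ab}U_{ab})$ does not depend on the basis.

\begin{lem}\label{perturb}
There is $s\in(0,1/2)$, depending only on $D$, with the following property. Let $P$ be an orthogonal projection of $W$ of rank at most $d$, and let $\nu$ be a seminorm on its range with $\E\nu(Pg)=1$. Regard $\nu$ as a seminorm on $\R^d$ that ignores any additional coordinates. Then $\xi=\nu(Ph)$ satisfies $\frac12\leq\E\xi\leq\|\xi\|_{L^2}\leq3$, and
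\[
J_{\kappa_d}(\xi)\geq
\begin{cases}
c_0/2&\text{if $\nu$ is not round},\\
\gamma\langle\Lambda_\nu,U\rangle&\text{if $\nu$ is round},
\end{cases}
\qquad\gamma=s^3\sqrt{1-3s^2}.
\]
Here $\Lambda_\nu$ is regarded as a tensor on $W$ through $P$.
\end{lem}
\begin{proof}
The constants in this proof do not depend on $s$. Since $\E\|PUg\|^2=\E\|PU\|_F^2=\tr(PS)\leq d$, we have
\begin{equation}\label{close}
\|\xi-\nu(Pg)\|_{L^2}\leq Cs .
\end{equation}
For small $s$ this proves everything except the bound for round $\nu$.

Let $\nu$ be round. Then $P$ has rank $d$, and we choose the basis so that $e_1,\ldots,e_d$ span its range. Let $t$ be a minimizer in \eqref{J} for $J_{\kappa_d}(\xi)$. By Lemma \ref{round}(i), \eqref{close} and Markov's inequality,
\[
\PP(\xi\geq t_\nu+\tau)\leq\kappa_d-c_0\tau/2+Cs/\tau<\kappa_d
\]
for small $s$. Similarly $\PP(\xi>t_\nu-\tau)>\kappa_d$. Hence $|t-t_\nu|\leq\tau$. Write $f=f_{\nu,t}$ and $\Lambda=\Lambda(\nu,t)$, so that $J_{\kappa_d}(\xi)=\E f(Ph)$.

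\emph{Step 1: expansion in the conditional covariance.}
Given $u$ and $v$, the vector $Ph$ is Gaussian with mean $z=sP(u+v)$ and covariance $(1-2s^2)I+Q$, where
\[
Q=Q_1+Q_2,\qquad Q_1=s\sqrt{1-3s^2}\,P(U+U^*)P,\qquad Q_2=s^2P(UU^*-S)P.
\]
Put $\rho=\|Q\|_{L^2}$. Hypercontractivity gives $\rho\leq Cs$ and $\|Q\|_{L^4}\leq9\rho$. Since $Q_1$ is odd in $u$ and $Q_2$ is even, $\|Q_1\|_{L^2}\leq\rho$.

Let $F(z)=\E f(z+\sqrt{1-2s^2}\,G)$. The function $f$ is $2$-Lipschitz. Its convolution with any Gaussian of covariance at least $I/4$ therefore has derivatives of orders $1$ to $6$ bounded by $C$. The heat equation and Taylor's formula in the covariance give
\begin{equation}\label{taylor}
\Big|\E[f(Ph)\mid u,v]-F(z)-\tfrac12\nabla^2F(z)[Q]-\tfrac18\nabla^4F(z)[Q,Q]\Big|\leq C\|Q\|_F^3
\end{equation}
when $\|Q\|_F\leq1/4$. When $\|Q\|_F>1/4$, the left side is at most $C(1+\|Q\|_F^2)$, so \eqref{taylor} still holds.

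As $z$ is centered Gaussian with covariance $2s^2I$, we have
\[
\E F(z)=\E f(G),\qquad \E\nabla^4F(z)=\Lambda,\qquad\|\nabla^4F(z)-\Lambda\|_{L^2}\leq Cs.
\]
Take expectations in \eqref{taylor}. By \eqref{convex} and the moment bounds on $Q$,
\begin{equation}\label{step1}
\E f(Ph)\geq c_0(t-t_\nu)^2+\Big(\frac{c_0}4-Cs\Big)\rho^2+\tfrac12\E\nabla^2F(z)[Q_1+Q_2].
\end{equation}

\emph{Step 2: the term $Q_1$.}
Gaussian integration by parts in $u_a$ and $v_b$ gives $\frac12\E\nabla^2F(z)[Q_1]=\gamma\langle\Lambda,U\rangle$. This pairing involves only the symmetric parts of the operators $PU_{ab}P$, and
\[
s^2(1-3s^2)\sum_{a,b}\|P(U_{ab}+U_{ab}^*)P\|_F^2=\|Q_1\|_{L^2}^2\leq\rho^2 .
\]
Since $\|\Lambda-\Lambda_\nu\|\leq C|t-t_\nu|$, it follows that
\begin{equation}\label{step2}
\tfrac12\E\nabla^2F(z)[Q_1]\geq\gamma\langle\Lambda_\nu,U\rangle-Cs^2|t-t_\nu|\rho .
\end{equation}

\emph{Step 3: the term $Q_2$ is nonnegative.}
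Put $w_{pab}=U_{ab}^*e_p$. The $(p,q)$ entry of $UU^*-S$ is
\[
\sum_{a,b,a',b'}\big(u_au_{a'}v_bv_{b'}-\delta_{aa'}\delta_{bb'}\big)\langle w_{pab},w_{qa'b'}\rangle .
\]
Expand the bracket in the Hermite polynomials $u_au_{a'}-\delta_{aa'}$ and $v_bv_{b'}-\delta_{bb'}$, and integrate by parts. With $\Gamma=\E\nabla^6F(z)$ we obtain
\begin{align*}
\E\nabla^2F(z)[Q_2]
={}&s^4\sum_b\sum_{p,a,q,a'\leq d}\Lambda_{paqa'}\langle w_{pab},w_{qa'b}\rangle
+s^4\sum_a\sum_{p,b,q,b'\leq d}\Lambda_{pbqb'}\langle w_{pab},w_{qab'}\rangle\\
&+s^6\sum_{p,a,b,q,a',b'\leq d}\Gamma_{pabqa'b'}\langle w_{pab},w_{qa'b'}\rangle .
\end{align*}
The tensors $\Lambda$ and $\Gamma$ are symmetric. In the first and third terms we may therefore replace $w_{pab}$ by $\bar w_{pab}=(w_{pab}+w_{apb})/2$. Let $B=\sum_b\sum_{p,a\leq d}\|\bar w_{pab}\|^2$. By \eqref{convex}, applied to each coordinate of these vectors, the first term is at least $2c_0s^4B$. The second is nonnegative for the same reason. The third is at least $-Cs^6B$. Thus $\E\nabla^2F(z)[Q_2]\geq0$ for small $s$.

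Finally, for small $s$ the two squares in \eqref{step1} absorb the error term in \eqref{step2}.
\end{proof}

The last lemma supplies the operators $U_{ab}$.

\begin{lem}\label{trace}
Let $\Psi=\sum_l\mu_l\phi_l^{\otimes4}$ be a finite sum, with $\mu_l\geq0$ and unit vectors $\phi_l\in W$. Let $p_l\geq0$ satisfy $\sum_lp_l\phi_l\phi_l^*\preceq I$. For $\eta>0$ put
\[
R=\sum_{a,b}\Psi_{ab}^2,\qquad H=(R+\eta^2I)^{1/2},\qquad U_{ab}=H^{-1}\Psi_{ab}.
\]
Then $S\preceq I$ and $\langle\Psi,U\rangle\geq\sum_l\mu_l\sqrt{p_l}-\eta\dim W$.
\end{lem}
\begin{proof}
We have $S=H^{-1}RH^{-1}\preceq I$ and
\[
\langle\Psi,U\rangle=\tr(H^{-1}R)=\tr H-\eta^2\tr H^{-1}\geq\tr H-\eta\dim W .
\]
Apply $\tr(Y^*Y)\geq\tr(Y^2)$ to $Y=H^{-1/2}\Psi_{ab}$ and sum over $a,b$. This gives
\[
\tr H\geq\tr(H^{-1}R)\geq\sum_{l,l'}\mu_l\mu_{l'}\langle\phi_l,\phi_{l'}\rangle^2\langle\phi_l,H^{-1/2}\phi_{l'}\rangle^2 .
\]
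All terms are nonnegative, so we may keep only those with $l=l'$. Jensen's inequality and the Cauchy--Schwarz inequality then give
\[
\tr H\geq\sum_l\frac{\mu_l^2}{\langle\phi_l,H\phi_l\rangle}\geq\frac{\big(\sum_l\mu_l\sqrt{p_l}\big)^2}{\tr H},
\]
where we used $\sum_lp_l\langle\phi_l,H\phi_l\rangle\leq\tr H$. Hence $\tr H\geq\sum_l\mu_l\sqrt{p_l}$.
\end{proof}

\section{Main results}\label{s3}

\begin{thm}\label{main}
Let $A\in\R^{n\times N}$ and the seminorms $\nu_i$ be arbitrary. If \eqref{prog} is exact, then
\[
N-n\leq C\Big(\sum_{j=1}^L(\kappa_{d_j}-\alpha_j)_+^2M_j+LM^{10/11}\Big).
\]
\end{thm}
\begin{proof}
Put $\eta=M^{-1/22}$ and $\epsilon_j=(\kappa_{d_j}-\alpha_j)_++\eta$. Let $V$ consist of the null vectors of $A$ that vanish on every part with $M_j<\eta^2M$. Then $\dim V\geq N-n-LD\eta^2M$. Since $\eta^2M=M^{10/11}$, it suffices to show that
\begin{equation}\label{contra}
\dim V>K^2D\sum_j\epsilon_j^2M_j
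\end{equation}
is impossible for a large $K$ depending only on $D$. Assume \eqref{contra}, with $K\geq2/\min_{d\leq D}\kappa_d$. The constants below do not depend on $K$.

\emph{Step 1: position.}
Lemma \ref{position} with $q_j=\epsilon_j^2$ gives $W$ and projections satisfying
\begin{equation}\label{p}
\sum_ip_iP_i=I,\qquad\sqrt{p_i}\geq K\epsilon_j\geq\eta\quad(i\in\wT_j).
\end{equation}
On $W$, the value $\nu_i(h[i])$ is a seminorm of $P_ih$. Let $\sigma_i=\E\nu_i(g[i])$, with $g$ standard Gaussian in $W$. By \eqref{nsp} the $\sigma_i$ are not all zero. Multiplying the $\nu_i$ by a common factor, we may assume that $\sum_i\sigma_i=M$. Put
\[
\Sigma=\sum_j\epsilon_j\sum_{i\in\wT_j}\sigma_i\geq\eta M .
\]

Call $\wT_j$ \emph{active} if it contains a block with $\sigma_i>0$. For such a block $P_i\neq0$, and so $p_i\leq1$. Every active part therefore satisfies
\begin{equation}\label{active}
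\epsilon_j\leq1/K\leq\kappa_{d_j}/2,\qquad\alpha_j\geq\kappa_{d_j}/2,\qquad M_j\geq\eta^2M .
\end{equation}
Call a block \emph{heavy} if $\sigma_i>\eta^{-3}$, and \emph{light} if $0<\sigma_i\leq\eta^{-3}$. There are at most $\eta^3M$ heavy blocks.

\emph{Step 2: the null vector.}
Let $\mathcal R$ be the set of light blocks for which $\nu_i/\sigma_i$ is round. Here this seminorm is taken on the range of $P_i$, as in Lemma \ref{perturb}, with $d=d_j$ for $i\in\wT_j$. Let $\Lambda^{(i)}$ be the corresponding tensor, and put $\Psi=\sum_{i\in\mathcal R}\sigma_i\Lambda^{(i)}$.

By Lemma \ref{round}(ii), $\Psi$ is a sum of fourth powers which includes a term $c_0\sigma_i\phi_i^{\otimes4}$ for each $i\in\mathcal R$, with $\phi_i$ a unit vector in the range of $P_i$. Attach the number $p_i$ to this term and $0$ to all the others. Lemma \ref{trace} gives operators with
\[
\langle\Psi,U\rangle\geq c_0\sum_{i\in\mathcal R}\sigma_i\sqrt{p_i}-\eta DM .
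\]
Define $h\in W\subseteq\ker A$ by \eqref{h}, with the value of $s$ from Lemma \ref{perturb}. For $i\in\wT_j$ with $\sigma_i>0$, write $\xi_i=\nu_i(h[i])/\sigma_i$ and $J_i=J_{\kappa_{d_j}}(\xi_i)$. Apply Lemma \ref{perturb} to each such block, and use $\sqrt{p_i}\leq1$ for the blocks outside $\mathcal R$. We obtain
\begin{equation}\label{gain}
\sum_{i\text{ heavy}}\sigma_i\E\xi_i+\sum_{i\text{ light}}\sigma_iJ_i
\geq c\sum_i\sigma_i\sqrt{p_i}-\eta DM\geq(cK-D)\Sigma .
\end{equation}

\emph{Step 3: the support.}
Set $\theta_i=1$ for heavy blocks, and $\theta_i=0$ if $\sigma_i=0$. For a light block $i\in\wT_j$, set
\[
\vartheta_i=\min\{1,(\xi_i-b_i)_+/\eta\},\qquad\theta_i=(1-\epsilon_j/\kappa_{d_j})\vartheta_i ,
\]
where $b_i\in\R$ is chosen by continuity so that $\E\vartheta_i=\kappa_{d_j}$. For an inactive part, $X_j=0$. For an active part, \eqref{active} gives
\[
\E X_j\leq(\kappa_{d_j}-\epsilon_j)M_j+\eta^3M\leq(\kappa_{d_j}-\epsilon_j+\eta)M_j\leq k_j .
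\]
Since $\vartheta_i(\xi_i-b_i)\geq(\xi_i-b_i)_+-\eta/4$, formula \eqref{J} gives
\[
\E(2\vartheta_i-1)\xi_i=\E\big[2\vartheta_i(\xi_i-b_i)+2\kappa_{d_j}b_i-\xi_i\big]\geq J_i-\eta .
\]
Hence $\E(2\theta_i-1)\xi_i\geq J_i-C\epsilon_j$ for light blocks. Together with \eqref{gain}, this yields
\begin{equation}\label{lower}
\E\sum_i(2\theta_i-1)\nu_i(h[i])\geq(cK-C)\Sigma .
\end{equation}

\emph{Step 4: concentration.}
Each $\theta_i$ is a $(2/\eta)$-Lipschitz function of $P_ih$. By \eqref{p}, $\sum_i\|P_iw\|^2\leq\eta^{-2}\|w\|^2$ for all $w\in W$. So $X_j$ is a $2\eta^{-2}\sqrt{M_j}$-Lipschitz function of $h$.

The only nonlinear term of $h$ is $sUg=sH^{-1}\Psi[u,v,g,\cdot]$. Its partial derivatives are the operators $sH^{-1}\Psi[w_1,w_2,\cdot,\cdot]$ with $w_1,w_2\in\{u,v,g\}$. Let $Z$ be the largest of the $3M$ numbers $\|P_iu\|$, $\|P_iv\|$, $\|P_ig\|$. Only light blocks enter $\Psi$, so
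\[
|\Psi[w_1,w_2,w,w]|\leq C\eta^{-3}Z^2\sum_i\|P_iw\|^2\leq C\eta^{-5}Z^2\|w\|^2 .
\]
Also $\|H^{-1}\|\leq\eta^{-1}$, and Gaussian tail bounds give $\E Z^4\leq C\log^2(2M)\leq C\eta^{-2}$. The derivative of $h$ with respect to $(g,u,v,g')$ thus has mean square operator norm at most $C\eta^{-14}$. By the Poincar\'e inequality, $\Var X_j\leq C\eta^{-18}M_j$. For active parts, \eqref{active} now gives
\[
\frac{\sqrt{\Var X_j}}{k_j}\leq C\eta^{-10}M^{-1/2}=C\eta .
\]

Since $\|\nu_i(h[i])\|_{L^2}\leq3\sigma_i$, Lemma \ref{select} bounds the left side of \eqref{lower} by $C\eta M\leq C\Sigma$. For large $K$ this is a contradiction.
\end{proof}

Above the critical accuracy, the saving does not grow with the dimension at all.

\begin{thm}\label{above}
Let $A$ and the seminorms $\nu_i$ be arbitrary, and suppose that $\alpha_j>\kappa_{d_j}$ for all $j$. If \eqref{prog} is exact, then
\[
N-n\leq\max_j\frac{4LD^2}{\alpha_j^2(\alpha_j-\kappa_{d_j})^2}.
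\]
\end{thm}
\begin{proof}
We may assume that $m=\dim\ker A>0$. Lemma \ref{position}, with $V=\ker A$ and $q_j=1/M_j$, gives $p_i\geq m/(LDM_j)$ on $\wT_j$. Let $g$ be standard Gaussian in $W$ and put $\sigma_i=\E\nu_i(g[i])$. These numbers are not all zero.

If $P_i=0$, set $\theta_i=0$. Otherwise, for $i\in\wT_j$, complete $P_ig$ by independent coordinates to a standard Gaussian vector $G_i$ in $\R^{d_j}$. Let $\theta_i$ be the indicator that $\|G_i\|_2$ lies in the top $\alpha_j$-fraction of its distribution. Independence of length and direction gives
\[
\E(2\theta_i-1)\nu_i(g[i])=\sigma_i\,\frac{J_{\alpha_j}(\chi_{d_j})}{\E\chi_{d_j}}\geq\sigma_i(\alpha_j-\kappa_{d_j}).
\]
The inequality follows from concavity, \eqref{zero} and $J_1(\chi_d)=\E\chi_d$.

Each $\theta_i$ is an even function of $G_i$, so its Hermite expansion has no linear term. By Mehler's formula, $\operatorname{Cov}(\theta_i,\theta_l)$ is at most a quarter of the squared operator norm of the cross-covariance of $G_i$ and $G_l$. Hence $\operatorname{Cov}(\theta_i,\theta_l)\leq\frac14\tr(P_iP_l)$, and this also holds for $i=l$. Therefore
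\[
\Var X_j\leq\frac14\sum_{i\in\wT_j}\tr\Big(P_i\sum_{l\in\wT_j}P_l\Big)\leq\frac{LD^2M_j^2}{4m}.
\]
Apply Lemma \ref{select} with $h=g$, using $\|\nu_i(g[i])\|_{L^2}\leq2\sigma_i$. It shows that $\alpha_j-\kappa_{d_j}\leq2D\sqrt{L/m}/\alpha_j$ for at least one $j$. As $N-n\leq m$, the theorem follows.
\end{proof}

\begin{rmk}
For scalar signals and for the block lengths used in the experiments of \cite{CG}, the critical accuracies are
\[
\kappa_1\approx0.239,\qquad\kappa_2\approx0.306,\qquad\kappa_4\approx0.361,\qquad\kappa_8\approx0.401 .
\]
Since $\chi_{d+1}$ is stochastically larger than $\chi_d$, we always have $\kappa_d<1/2$. The central limit theorem gives $\kappa_d\to1/2$. Thus $50\%$ is the critical accuracy only in the limit of long blocks.
\end{rmk}

\section{Random matrices}\label{s4}

We now show that Gaussian matrices match Theorem \ref{main}. The tool is Gordon's theorem.

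\begin{lem}[\cite{Go}]\label{gordon}
Let $A\in\R^{n\times N}$ and $g\in\R^N$ have independent standard Gaussian entries, and let $\mathcal C$ be a closed subset of the unit sphere. If $r>0$ and $\sqrt{n-1}\geq r+\E\sup_{h\in\mathcal C}\langle g,h\rangle$, then $\mathcal C\cap\ker A=\emptyset$ with probability at least $1-e^{-r^2/2}$.
\end{lem}

\begin{thm}\label{gauss}
Give the blocks of $\wT_j$ the weight $\omega_j=\big(-J_{\alpha_j}(\chi_{d_j})\big)_+$, and put $\Omega=\sum_j\omega_j^2M_j$. Then $\Omega\geq4\Delta$. If $A$ is standard Gaussian, $r>0$ and $n\geq1+(\sqrt{N-\Omega}+r)^2$, then \eqref{prog} is exact with probability at least $1-e^{-r^2/2}$.
\end{thm}
\begin{proof}
Taking $t=t_d$ in \eqref{J} and using \eqref{zero}, we get $J_\alpha(\chi_d)\leq-2t_d(\kappa_d-\alpha)$. Since $t_d\geq t_1=\sqrt{2\log2}>1$, it follows that $\Omega\geq4\Delta$.

Let $\mathcal C$ be the set of unit vectors $h$ for which the inequality in \eqref{nsp} fails for some admissible $T$. For such $h$ and $T$, put $\varepsilon_i=1$ on $T$ and $\varepsilon_i=-1$ elsewhere, and write $\zeta_i=\|g[i]\|_2$. Then
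\[
\langle g,h\rangle\leq\sum_i(\zeta_i+\varepsilon_i\mathrm w_i)\|h[i]\|_2\leq\Big(\sum_i(\zeta_i+\varepsilon_i\mathrm w_i)^2\Big)^{1/2}.
\]
Let $t\geq0$ be a minimizer in \eqref{J} for $J_{\alpha_j}(\chi_{d_j})$. Since $|T\cap\wT_j|\leq\alpha_jM_j$,
\[
\sum_{i\in\wT_j}(\zeta_i+\varepsilon_i\omega_j)^2\leq\sum_{i\in\wT_j}\Big(\zeta_i^2+\omega_j^2+2\omega_j\big[2(\zeta_i-t)_++2\alpha_jt-\zeta_i\big]\Big).
\]
The right side does not depend on $T$, and its mean is $M_j(d_j-\omega_j^2)$. Hence $\E\sup_{\mathcal C}\langle g,h\rangle\leq\sqrt{N-\Omega}$, and Lemma \ref{gordon} applies.
\end{proof}

With $r=1$ we obtain $n_*\leq N-4\Delta+5\sqrt N$. Together with Theorems \ref{main} and \ref{above}, this proves the Main Theorem.

\begin{rmk}
The weight $\omega_j$ vanishes exactly when $\alpha_j\geq\kappa_{d_j}$. A common rescaling places all the weights in $[0,1]$, as in \cite{CG}.
\end{rmk}

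\section{Centrally symmetric polytopes}\label{s5}

A centrally symmetric polytope is \emph{$k$-neighborly} if any $k$ of its vertices, no two of them antipodal, form the vertex set of a face. For $n\geq2$ and $m\geq1$, let $k(n,m)$ be the largest $k$ attained by an $n$-dimensional such polytope with $2N$ vertices, where $N=n+m$. McMullen and Shephard \cite{MS} proved that $k(n,2)=\lfloor(n+1)/3\rfloor$, which bounds $k(n,m)$ for all $m\geq2$. Schneider \cite{Sc} proved that $\liminf_{n\to\infty}k(n,m)/N\geq0.2390$ for every fixed $m$.

\begin{cor}
For all $n\geq2$ and $m\geq1$,
\[
\kappa_1N-\tfrac12\sqrt{N\big(m+5\sqrt N\big)}-1\ \leq\ k(n,m)\ \leq\ \Big(\kappa_1+\frac9{\sqrt m}\Big)N .
\]
In particular, $k(n,m)=(\kappa_1+o(1))n$ when $m\to\infty$ and $m=o(n)$. Moreover, there are absolute constants $c,C>0$ such that for $m\geq CN^{10/11}$,
\[
c\sqrt{mN}\leq\kappa_1N-k(n,m)\leq C\sqrt{mN}.
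\]
\end{cor}
\begin{proof}
By Donoho \cite{Do}, $\ell_1$ minimization with the matrix $A$ recovers all $k$-sparse vectors if and only if the convex hull of the columns of $A$ and their negatives has $2N$ vertices and is $k$-neighborly. We use our results with $L=D=1$ and $\alpha_1=k/N$.

For the lower bound on $k(n,m)$, take $k=\big\lfloor\kappa_1N-\frac12\sqrt{N(m+5\sqrt N)}\big\rfloor$, which we may assume is positive. Then $4\Delta\geq m+5\sqrt N$ and the single weight is positive, so Theorem \ref{gauss} applies with $r=1$. The upper bound follows from Theorem \ref{above}, since $2/\kappa_1<9$. Finally, Theorem \ref{main} gives
\[
m\leq C\big((\kappa_1-k(n,m)/N)_+^2N+N^{10/11}\big).
\]
Together with the lower bound on $k(n,m)$, this proves the last assertion.
\end{proof}

\section{Conclusion}\label{s6}

For each block length $d$ we have found the exact accuracy $\kappa_d$ at which weighted $\ell_2/\ell_1$ minimization stops saving a positive fraction of the measurements, whatever the sensing matrix. Below this accuracy the optimal saving is quadratic in the gap, and up to constants the contributions of different support estimates add. Gaussian matrices with explicit weights attain both the threshold and this order.

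The leading constant in the quadratic law is not determined here. Our constant $C$ depends on $D$ and is not explicit. Theorem \ref{main} therefore adds nothing to \cite{ADR,LN} when $n\ll N$.

\begin{thebibliography}{99}
\bibitem{ADR} U. Ayaz, S. Dirksen and H. Rauhut, Uniform recovery of fusion frame structured sparse signals, arXiv:1407.7680.
\bibitem{BMO} B. Barak et al., Beating the random assignment on constraint satisfaction problems of bounded degree, Proc. APPROX/RANDOM, 2015.
\bibitem{Ba} F. Barthe, On a reverse form of the Brascamp--Lieb inequality, Invent. Math. 134 (1998).
\bibitem{BCCT} J. Bennett, A. Carbery, M. Christ and T. Tao, The Brascamp--Lieb inequalities: finiteness, structure and extremals, Geom. Funct. Anal. 17 (2008).
\bibitem{CG} W. Chen and H. Ge, Recovery of signals by a weighted $\ell_2/\ell_1$ minimization under arbitrary prior support information, arXiv:1706.09615.
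\bibitem{DHA} S. Daei, F. Haddadi and A. Amini, Exploiting prior information in block sparse signals, arXiv:1804.08444.
\bibitem{Do} D. L. Donoho, Neighborly polytopes and sparse solution of underdetermined linear equations, Technical report, Stanford University, 2005.
\bibitem{DMT} C. Dwork, F. McSherry and K. Talwar, The price of privacy and the limits of LP decoding, Proc. STOC, 2007.
\bibitem{EM} Y. C. Eldar and M. Mishali, Robust recovery of signals from a structured union of subspaces, IEEE Trans. Inform. Theory 55 (2009).
\bibitem{Fl} A. Flinth, Optimal choice of weights for sparse recovery with prior information, arXiv:1506.09054.
\bibitem{Fo} J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, J. Comput. System Sci. 65 (2002).
\bibitem{FMSY} M. P. Friedlander, H. Mansour, R. Saab and \"O. Y{\i}lmaz, Recovering compressively sampled signals using partial support information, arXiv:1010.4612.
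\bibitem{Go} Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\R^n$, Lecture Notes in Math. 1317, Springer, 1988.
\bibitem{Ja} S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.
\bibitem{LN} N. Linial and I. Novik, How neighborly can a centrally symmetric polytope be?, Discrete Comput. Geom. 36 (2006).
\bibitem{MS} P. McMullen and G. C. Shephard, Diagrams for centrally symmetric polytopes, Mathematika 15 (1968).
\bibitem{NSW} D. Needell, R. Saab and T. Woolf, Weighted $\ell_1$-minimization for sparse recovery under arbitrary prior information, arXiv:1606.01295.
\bibitem{RU} R. T. Rockafellar and S. Uryasev, Conditional value-at-risk for general loss distributions, J. Banking Finance 26 (2002).
\bibitem{Sc} R. Schneider, Neighbourliness of centrally symmetric polytopes in high dimensions, Mathematika 22 (1975).
\bibitem{St} M. Stojnic, Block-length dependent thresholds in block-sparse compressed sensing, arXiv:0907.3679.
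\bibitem{SPH} M. Stojnic, F. Parvaresh and B. Hassibi, On the reconstruction of block-sparse signals with an optimal number of measurements, arXiv:0804.0041.
\bibitem{We} L. R. Welch, Lower bounds on the maximum cross correlation of signals, IEEE Trans. Inform. Theory 20 (1974).
\end{thebibliography}

\end{document}
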